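# THE EXACT GROWTH OF MAXIMA OF PARTIAL SUMS OVER UPPER LAYERS IN THREE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

> Let $\{T_k\}$ be i.i.d. points with a continuous density on $[0,1]^d$, $d\ge3$, and let $\{X_k\}$ be i.i.d. with mean zero, independent of the points. Let $M_n$ be the maximum, over upper layers $U$, of the sum of those $X_k$, $k\le n$, with $T_k\in U$. We prove that $M_n/n^{1-1/d}$ converges a.s. to a finite constant if $d\ge4$ and $E|X_1|^{d/(d-1)}<\infty$, or if $d=3$ and a slightly stronger explicit condition holds. These conditions are also necessary for the maximal absolute sum to be $O(n^{1-1/d})$ a.s. The limit depends on the density through a variational formula. After centering, the results extend to stationary ergodic $\{X_k\}$.

## 0. Introduction

Let $\{T_k\}$ be i.i.d. points of $R^d$ with law $\mu$, and let $\{X_k\}$ be real random variables independent of them. Order $R^d$ coordinatewise, and call $U$ an *upper layer* if $s\in U$ and $s\le t$ imply $t\in U$. With $U$ ranging over the Borel upper layers, put
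$$S_n(U)=\sum_{k\le n}X_k1_U(T_k),\qquad S_n=\sum_{k\le n}X_k,\qquad M_n=\sup_U S_n(U).$$
These maxima control the least squares estimator in monotone regression. Consider the following two hypotheses.

(0.1) The $X_k$ are independent with mean zero, and $P\{|X_k|\ge t\}\le P\{X^*\ge t\}$ for all $k$ and $t$, where $EX^*<\infty$.

(0.2) The $X_k$ are stationary and ergodic with mean zero. In this case put $X^*=|X_1|$.

Under either one, Smythe (1980, Theorem 1.1) proved that $M_n/n\to0$ a.s., provided that the continuous part of $\mu$ gives no mass to boundaries of upper layers. We ask:

(0.3) How fast does $M_n$ actually grow, and exactly what must be assumed of the $X_k$ for this rate to hold?

Wright (1981) found the necessary and sufficient condition on $\mu$ for the empirical discrepancy over layers to tend to zero. He proved the strong law for independent $X_k$ under that condition, and also studied rates. Throughout we take
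$$d\ge3,\qquad D=d-1,\qquad p=d/(d-1).$$
For uniform points the unnormalized discrepancy is known to have order $n^{1/p}$; see Dudley (1982) and Han (2021). The multiplier inequality of Han and Wellner (2019, Corollary 1) then gives $EM_n=O(n^{1/p})$ for centered i.i.d. $X_k$ with $\int_0^\infty P\{|X_1|>t\}^{1/p}dt<\infty$. Those authors point out, for general classes, the gap between such an integral condition and a moment condition. The corresponding gap for maxima over paths was studied by Ganguly, Ginsburg and Nam (2024) and closed by Baslingker, Spivak and Virág (2026). We close it for upper layers, and prove that $M_n/n^{1/p}$ has a limit. We have not found the existence of this limit in the literature even for bounded $X_k$. The plane, where a logarithmic factor enters (Leighton and Shor (1989)), is not treated.

It is convenient to center. For $x=(x_1,\dots,x_n)$ let
$$Z(x)=\sup_U\sum_{k\le n}x_k\big(1_U(T_k)-\mu(U)\big),\qquad \Lambda(x)=EZ(x),$$
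and let $Z_n=Z(X_1,\dots,X_n)$. Then $\Lambda$ is nonnegative and sublinear, and
$$|M_n-Z_n|\le|S_n|,\qquad S_n^+\le M_n\le S_n^++Z_n.\tag{0.4}$$
Among upper layers with a given trace on the sample, the supremum is attained at the smallest or the largest. Hence $Z$ is measurable and a maximizer can be chosen measurably.

DEFINITION 0.1. Let $I_k=\{x:2^{D(k-1)}<|x|\le2^{Dk}\}$, $k\in\mathbb Z$. For a finite measure $G$ on $R$ put $m_k=\int_{I_k}|x|^p\,dG$ and $m=\sum m_k$, and define
$$\Psi(G)=m\quad(d\ge4),\qquad \Psi(G)=\sum_km_k\log^{1/2}(em/m_k)\quad(d=3),$$
with $\Psi(G)=\infty$ if $m=\infty$. For a vector $x$, let $\Psi(x)=\Psi(\sum_i\delta_{x_i})$.

A *gauge* is the function $\ell\equiv1$ if $d\ge4$. If $d=3$, it is any function equal to $\log^{1/2}(e/\theta_k)$ on $I_k$, where $\theta_k\ge0$ and $\sum\theta_k\le1$. Terms with $x=0$ or $m_k=0$ are always read as zero.

The choice $\theta_k=m_k/m$ gives the *gauge of $G$*, for which $\int|x|^p\ell\,dG=\Psi(G)$. The choice $\theta_k=1/(4+4k^2)$ gives the *standard gauge*, which is of order $(\log\log|x|)^{1/2}$ at infinity when $d=3$.

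For a density $f$ on the cube, extended by zero, let
$$J(f)=\sup_U\int_{\partial U}f^{1/p}\,(\mathrm n_1\cdots \mathrm n_d)^{1/d}\,dS,\tag{0.5}$$
where $\mathrm n$ is the unit normal pointing into $U$.

In Section 1 we show, for continuous $f$ and stationary ergodic $X_k$ with law $G$, that $Z_n/n^{1/p}$ has a finite a.s. limit if and only if $\Psi(G)<\infty$. The limit has the form $\gamma_d(G)J(f)$. For $d\ge4$ the criterion is a finite $p$th moment. For $d=3$ that moment is not enough: if $P\{|X_1|>t\}=t^{-3/2}(\log t)^{-1}(\log\log t)^{-\beta}$ for large $t$, then the moment is finite for $\beta>1$, while $\Psi(G)$ is finite only for $\beta>3/2$.

Section 2 contains the main tool. For any law $\mu$ on the cube let
$$\omega(\delta)=\sup_U\mu\{t:\operatorname{dist}(t,\partial U)\le\delta\},$$
with distance in the maximum norm. We prove that, for every gauge and every $\lambda>0$,
$$\Lambda(x)\le C_d\Big[\lambda+\sum_i|x_i|\,\omega\big((|x_i|/\lambda)^{1/D}\ell(x_i)\big)\Big].\tag{0.6}$$
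For nonatomic $\mu$ and $d\ge3$ this is a quantitative form of Smythe's theorem. It gives rates under (0.1) as well as (0.2), and allows singular $\mu$. Section 3 shows that (0.6) is sharp up to a constant for continuous densities. Section 4 establishes the limit for finitely many weight values.

Below, $c$ and $C$ are positive constants that may change from line to line.

## 1. The exact strong law

THEOREM 1.1. *Let $d\ge3$, and let $\mu$ have a density $f$ that is continuous on $[0,1]^d$ and zero elsewhere. Let $\{X_k\}$ be stationary and ergodic with marginal law $G$, and independent of $\{T_k\}$.*

(a) *If $\Psi(G)<\infty$, then*
$$Z_n/n^{1-1/d}\to\gamma_d(G)\,J(f)\quad\text{a.s.}$$
*Here $0<J(f)<\infty$, and $\gamma_d(G)$ depends only on $d$ and $G$ and satisfies $c_d\Psi(G)^{1/p}\le\gamma_d(G)\le C_d\Psi(G)^{1/p}$. If in addition the $X_k$ are i.i.d. with mean zero, or more generally if $S_n=o(n^{1-1/d})$ a.s., then $M_n/n^{1-1/d}$ has the same limit.*

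(b) *If $\Psi(G)=\infty$, then both $Z_n/n^{1-1/d}$ and $\sup_U|S_n(U)|/n^{1-1/d}$ are a.s. unbounded.*

We use Theorems 2.1, 3.1 and 4.1 below, whose proofs do not depend on Theorem 1.1. We also need a lemma to pass from means to sample paths.

LEMMA 1.2. *Let $\mu$ be arbitrary and $1\le q<2$. Suppose the tails of the $|X_k|$ are dominated by those of a variable with finite $q$th moment, and put $\Lambda_n=\Lambda(X_1,\dots,X_n)$. Then a.s.*
$$\liminf\frac{\Lambda_n}{n^{1/q}}\le\liminf\frac{Z_n}{n^{1/q}}\le\limsup\frac{Z_n}{n^{1/q}}\le\limsup\frac{\Lambda_n}{n^{1/q}}.$$

PROOF. Truncation at $k^{1/q}$ shows that $\sum X_k^2k^{-2/q}<\infty$ a.s. Condition on $\{X_k\}$ and put $v_n=\sum_{k\le n}X_k^2$. The Efron–Stein inequality gives $\operatorname{Var}Z_n\le v_n$. Since $Z_n$ is a submartingale, Doob's inequality gives
$$P\{\max_{n\le N'}Z_n>\Lambda_{N'}+t\}\le v_{N'}/t^2.$$
If $U$ attains $Z_N$, then for $n\ge N$ the difference $Z_n-Z_N$ is at least the martingale $\sum_{N<k\le n}X_k(1_U(T_k)-\mu(U))$. By the inequalities of Chebyshev and Kolmogorov,
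$$P\{\min_{N\le n\le N'}Z_n<\Lambda_N-2t\}\le v_{N'}/t^2.$$
Take for $N,N'$ consecutive terms of $\lceil b^i\rceil$, $b>1$, and take $t=\varepsilon N^{1/q}$. The bounds are summable in $i$. Apply Borel–Cantelli, and let $\varepsilon\downarrow0$ and $b\downarrow1$. ∎

PROOF OF THEOREM 1.1. A bounded density has $\omega(\delta)\le C\delta$. Optimizing $\lambda$ in (0.6), and using Theorem 3.1 for the lower bound, we get for every gauge
$$c\,\Psi(x)^{1/p}\le\Lambda(x)\le C\Big(\sum|x_i|^p\ell(x_i)\Big)^{1/p}.\tag{1.1}$$
For the standard gauge, $|x|^p\ell(x)$ is bounded on $[-1,1]$. By homogeneity the upper bound therefore gives
$$\Lambda(x)\le C\max_i|x_i|\cdot\#\{i:x_i\ne0\}^{1/p}.\tag{1.2}$$
Also, by the ergodic theorem and Fatou's lemma,
$$\liminf n^{-1}\Psi(X_1,\dots,X_n)\ge\Psi(G)\quad\text{a.s.}\tag{1.3}$$
(When $m=\infty$, use $\Psi(x)\ge\sum|x_i|^p$.)

(a) We may assume $G\neq\delta_0$. As in Smythe's proof, we reduce to finitely many values. For an integer $A$, let $\bar X_k=0$ if $|X_k|>A$, and otherwise let $\bar X_k$ be $X_k$ rounded down to a multiple of $1/A$. Let $G_A$ be its law, and let $\ell$ be the gauge of $G$. By sublinearity, (1.1), (1.2) and the ergodic theorem, a.s.
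$$\limsup_n\frac{|\Lambda_n-\Lambda(\bar X_1,\dots,\bar X_n)|}{n^{1/p}}\le C\Big(\int_{|x|>A}|x|^p\ell\,dG\Big)^{1/p}+\frac CA.$$
The right side tends to zero as $A\to\infty$.

By Theorem 4.1, $\Lambda(\bar X_1,\dots,\bar X_n)/n^{1/p}\to\gamma_d(G_A)J(f)$ a.s., with $0<J(f)<\infty$. Hence $\gamma_d(G_A)$ is a Cauchy sequence. Calling its limit $\gamma_d(G)$, we have $\Lambda_n/n^{1/p}\to\gamma_d(G)J(f)$ a.s. Lemma 1.2 transfers this to $Z_n$.

The bounds on $\gamma_d(G)$ follow from (1.1) and (1.3) with $f\equiv1$. The statement on $M_n$ follows from (0.4) and, in the i.i.d. case, the Marcinkiewicz–Zygmund strong law.

(b) By (1.1) and (1.3), $\Lambda_n/n^{1/p}\to\infty$ a.s. Given $\{X_k\}$,
$$\operatorname{Var}Z_n\le\sum_{k\le n}X_k^2\le\Psi(X_1,\dots,X_n)^{2/p}\le C\Lambda_n^2.$$
The Paley–Zygmund inequality gives $P\{Z_n\ge\Lambda_n/2\mid\{X_k\}\}\ge c$. So $Z_n/n^{1/p}$ is unbounded with conditional probability at least $c$. This is a tail event of $\{T_k\}$, and so has conditional probability one. Finally, $Z_n\le2\sup_U|S_n(U)|$. ∎

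## 2. An inequality for arbitrary $\mu$

THEOREM 2.1. *Let $d\ge3$. Then* (0.6) *holds for every law $\mu$ on $[0,1]^d$, every real vector $x$, every gauge $\ell$ and every $\lambda>0$, with $C_d$ depending only on $d$.*

The idea is to predict which points lie in the optimal layer, in order of decreasing weight, using the surface of least energy consistent with the earlier answers. A bad mistake uses up energy, and one bounded supply of energy serves all sizes of weights. This way of counting mistakes goes back to Novikoff (1962); for minimum norm interpolation see Liang and Recht (2021). Encoding a set by the mistakes is the compression idea of Littlestone and Warmuth (1986).

We use the coordinates
$$y=(t_1-t_d,\dots,t_D-t_d),\qquad z=t_d.$$
They preserve volume, and the cube lies over $Y=[-1,1]^D$. Call $h:R^D\to R$ *admissible* if $z-h(y)$ is nondecreasing in $t$, that is, if
$$h(y')-h(y)\le\max(0,\,y_1-y_1',\dots,y_D-y'_D).$$
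Admissible functions are 1-Lipschitz in the maximum norm. They are preserved by convex combinations, maxima and minima.

For an upper layer $U\ne\emptyset,R^d$, the function $h(y)=\inf\{z:(y,z)\in U\}$ is admissible and its graph is $\partial U$. Every admissible function arises in this way. The points within distance $\delta$ of $\partial U$ are those with $|z-h(y)|\le\delta$. Covering a thick strip by thin ones gives
$$\omega(s\delta)\le(s+1)\,\omega(\delta),\qquad\text{and also}\qquad \omega(1)=1.\tag{2.1}$$

Let $\mathcal H$ consist of the restrictions to $Y$ of admissible functions with values in $[-1,2]$. By truncation, each upper layer $U$ has an $h\in\mathcal H$ such that, within the cube, $h(y)\le z$ on $U$ and $h(y)\ge z$ off $U$. The set $\mathcal H$ is convex and uniformly compact. It is closed and bounded for the Hilbert norm
$$\|\varphi\|^2=\int_Y(\varphi^2+|\nabla\varphi|^2),$$
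and on $\mathcal H$ convergence in this norm implies uniform convergence.

LEMMA 2.2. *Let $r,\theta\in(0,1]$. Let $\varphi$ be 2-Lipschitz on $Y$, with $|\varphi(y)|\ge u\ge10r$ for some $y$. If $D\ge3$, then $\|\varphi\|^2\ge c\,r^{D-2}u^2$. If $D=2$ and $|\varphi|\le r$ on the grid $Y\cap(r/\theta)\mathbb Z^2$, then $\|\varphi\|^2\ge c\,u^2/\log(e/\theta)$.*

PROOF. Let $Q\subset Y$ be a cube of side $r$ containing $y$. On $Q$ we have $|\varphi|\ge u-2r$. For $D\ge3$ the claim follows from the Sobolev inequality $\|\varphi\|_{L^{2D/(D-2)}(Y)}\le C\|\varphi\|$.

For $D=2$, take a grid point within $r/\theta$ of $y$, and a square $Q_0\subset Y$ of side $r$ containing it. The averages $\varphi_Q$ and $\varphi_{Q_0}$ differ by at least $u-5r\ge u/2$. Both squares lie in a square $Q^*\subset Y$ of side at most $3r/\theta$. For $w\in Q^*$,
$$|\varphi(w)-\varphi_{Q^*}|\le C\int_{Q^*}|\nabla\varphi(v)|\,|v-w|^{-1}dv$$
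(Gilbarg and Trudinger (1983), Lemma 7.16). Averaging over $w\in Q$ and applying Cauchy–Schwarz gives
$$|\varphi_Q-\varphi_{Q^*}|\le C\int_{Q^*}\frac{|\nabla\varphi(v)|}{r+|v-y|}\,dv\le C\|\varphi\|\log^{1/2}(e/\theta).$$
The same bound holds for $Q_0$, and the claim follows. ∎

PROOF OF THEOREM 2.1. Constants in this proof depend only on $d$.

*Step 1: regularizing the weights.* By sublinearity we may assume that the $x_i$ have one sign. We take them positive; the argument for negative weights is identical. Round $\lambda$ up to a power of $2^D$ and rescale, so that $\lambda=1$. A weight $x_i>1$ contributes at most $x_i$, which (0.6) allows by (2.1). We discard such weights.

Put $r_j=2^{-j}$ and $\tau_j=r_j^D$. Let $N_j$ be the number of weights in $(\tau_{j+1},\tau_j]$, and let $j^*$ be the last $j$ with $N_j>0$. Reindex so that $\ell_j$ and $\theta_j$ are the gauge value and parameter of this interval. We may assume $\theta_j>0$ when $N_j>0$, since weights with infinite gauge can be discarded in the same way. By (2.1) it suffices to prove
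$$\Lambda(x)\le C\Big(1+\sum_jN_j\tau_j\,\omega(r_j\ell_j)\Big).$$

Let $\rho=3\cdot2^D$, and for $0\le j\le j^*$ put
$$n_j=\Big\lceil\sum_{k\ge j}\rho^{\,j-k}N_k\Big\rceil .$$
Then $n_j\ge\max(N_j,1)$ and $n_{j+1}\le\rho n_j$. Since $\rho/4^D\le3/4$,
$$\sum_{k>j}n_k\tau_k^2\le3n_j\tau_j^2.\tag{2.2}$$
If $d\ge4$ put $H_j=r_j$. If $d=3$ put
$$\tilde\theta_j=\sum_{k\ge j}2^{j-k-1}\theta_k,\qquad H_j=r_j\log^{1/2}(e/\tilde\theta_j),$$
so that $\sum\tilde\theta_j\le1$. In both cases $H_j\le2^{k-j}(k-j+2)^{1/2}r_k\ell_k$ for $k\ge j$. Using (2.1) and $2^{D+1}/\rho=2/3$, we obtain
$$\sum_jn_j\tau_j\,\omega(H_j)\le2+C\sum_kN_k\tau_k\,\omega(r_k\ell_k).$$

The function $\Lambda$ is convex in each $x_i$, and by Jensen's inequality it is least at $x_i=0$. So raising weights or adding new ones cannot decrease it. We may thus suppose that the indices form consecutive blocks $B_0,\dots,B_{j^*}$, where $B_j$ carries $n_j$ weights equal to $\tau_j$. We must show
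$$\Lambda(x)\le C\Big(1+\sum_jn_j\tau_j\,\omega(H_j)\Big).\tag{2.3}$$

*Step 2: prediction.* Let $\{T_i'\}$ be an independent copy of $\{T_i\}$. A *record* gives a label 0 or 1 to every $T_i$ and $T_i'$. A label at $(y,z)$ imposes a constraint on $g\in\mathcal H$: label 1 requires $g(y)\le z$, and label 0 requires $g(y)\ge z$.

When $d=3$ a record also contains a *table* for each $j$. This is the restriction of $\lfloor h/r_j\rfloor$, for some $h\in\mathcal H$, to the grid $Y\cap(r_j/\tilde\theta_j)\mathbb Z^2$. An entry $b$ at $y$ imposes the constraint $br_j\le g(y)\le(b+1)r_j$.

Let $e^{s_j}$ be the number of possible tables, with $s_j=0$ if $d\ge4$. There are at most $4/r_j$ choices at the origin. There are at most $8\tilde\theta_j^2/r_j^2$ other grid points, each with at most $5/\tilde\theta_j$ choices given a neighboring entry. Hence
$$\sum_j\tau_js_j\le C.\tag{2.4}$$

Given a record and $i\in B_j$, let $g_i$ be the element of $\mathcal H$ of least norm that obeys tables $0,\dots,j$ and all labels with index less than $i$. If there is none, let $g_i=0$. It depends measurably on these data. Put $A_i=\{z\ge g_i(y)\}$.

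For $t=(y,z)$ equal to $T_i$ or $T'_i$, set
$$\zeta=(z-g_i(y))^2/H_j^2,$$
and call $t$ a *mistake* if its label differs from $1_{A_i}(t)$. Let $Q_j$ be the sum of $e^{-\zeta}$ over the $2n_j$ points of block $j$.

Let $U$, a function of $\{T_i\}$ alone, attain $Z(x)$, and let $h\in\mathcal H$ correspond to it. The *true record* has labels $1_U$ and the tables of $h$. Its constraints define decreasing closed convex sets, all containing $h$.

For the true record, let $g_i^+$ be the element of least norm after the two labels of index $i$ have been added. The projection inequality gives $\|g_i^+-g_i\|^2\le\|g_i^+\|^2-\|g_i\|^2$. Therefore the quantities $\mathcal E_j=\sum_{i\in B_j}\|g_i^+-g_i\|^2$ satisfy
$$\sum_j\mathcal E_j\le\|h\|^2\le C.\tag{2.5}$$

At a mistake, $|g_i^+(y)-g_i(y)|\ge|z-g_i(y)|$. If $\zeta\ge100$, Lemma 2.2 gives $\zeta\le C\|g_i^+-g_i\|^2/\tau_j$; when $d=3$ it applies because both functions obey table $j$. If $\zeta<100$, then $1+\zeta\le Ce^{-\zeta}$. So for the true record
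$$\sum_{\text{mistakes in block }j}(1+\zeta)\le C(\mathcal E_j/\tau_j+Q_j).\tag{2.6}$$

*Step 3: comparison with a random record.* Generate a *random record* sequentially. Choose each table uniformly. At index $i$, make each of the two points a mistake, independently, with probability $e^{-\zeta}/(1+e^{-\zeta})$. In this experiment $(T_i,T_i')$ is independent of everything generated earlier.

Let $e^{-K_j}$ be the conditional probability, given all the points, that the random record agrees with the true one through block $j$. By (2.6) and $\log(1+e^{-\zeta})\le e^{-\zeta}$,
$$K_j\le\sum_{k\le j}\big(s_k+C_1\mathcal E_k/\tau_k+C_1Q_k\big).\tag{2.7}$$
If $W$ is a bounded function of all the points and of a record through block $j$, then
$$Ee^{W(\mathrm{random})}\le1\quad\Longrightarrow\quad EW(\mathrm{true})\le EK_j.\tag{2.8}$$
Indeed $e^{W(\mathrm{true})-K_j}\le E[e^{W(\mathrm{random})}\mid\text{points}]$, and Jensen's inequality applies.

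For the random record, the conditional mean of $e^{-\zeta}$ at a point of block $k$, given the past, is at most
$$\sum_{a\ge0}e^{-a^2}\omega((a+1)H_k)\le C\omega(H_k).$$
Since $e^{2C_1v}\le1+e^{2C_1}v$ for $0\le v\le1$, the hypothesis of (2.8) holds for
$$W=\sum_{k\le j}\big(2C_1Q_k-C_2n_k\omega(H_k)\big)$$
when $C_2$ is large. Combine (2.8) with (2.7), and move the terms in $Q_k$ to the left. For the true record this gives
$$E\sum_{k\le j}Q_k\le CR_j,\qquad R_j:=\sum_{k\le j}\big(s_k+E\mathcal E_k/\tau_k+n_k\omega(H_k)\big).$$
By (2.7) and (2.6), $EK_j$ and the expected number of mistakes in block $j$ are also at most $CR_j$.

For the true record put $V_j=\sum_{i\in B_j}\mu(A_i\triangle U)$. The point $T_i'$ is independent of $(A_i,U)$. So $EV_j$ is the expected number of mistakes among the $T'_i$, $i\in B_j$, and
$$EV_j\le CR_j.\tag{2.9}$$

*Step 4: chaining.* Let $a_j=n_j^{-1}\sum_{i\in B_j}1_{A_i}$ and $a_{-1}=0$. Write $\Delta_i\psi=\psi(T_i)-\int\psi\,d\mu$, and put
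$$L_j=\tau_j\sum_{i\in B_j}\Delta_i(1_{A_i}-a_{j-1})+\sum_{k>j}\tau_k\sum_{i\in B_k}\Delta_i(a_j-a_{j-1}).$$
For the true record, telescoping gives
$$Z(x)=\sum_j\tau_j\sum_{i\in B_j}\Delta_i(1_U-1_{A_i})+\sum_jL_j.\tag{2.10}$$
The inner sum in the first term is bounded in absolute value by $V_j$ plus the number of mistakes in block $j$. Its mean is therefore at most $CR_j$.

The variable $L_j$ involves the record only through block $j$. Put
$$v_j=\sum_{i\in B_j}\int|1_{A_i}-a_{j-1}|\,d\mu+3n_j\int|a_j-a_{j-1}|\,d\mu.$$
For $|\xi|\le1$ we have $E\exp(\xi-E\xi-E\xi^2)\le1$. Apply this conditionally, term by term, for the random record, and use (2.2). It follows that $W=L_j/\tau_j-v_j$ satisfies the hypothesis of (2.8). So for the true record
$$EL_j\le\tau_j(EK_j+Ev_j).$$

Now $\int|a_j-1_U|\,d\mu\le V_j/n_j$. Hence $v_j\le4V_j+4\rho V_{j-1}$ for $j\ge1$, while $v_0\le4n_0=4n_0\omega(H_0)$. By (2.9), $EL_j\le C\tau_jR_j$.

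Thus (2.10) gives $\Lambda(x)\le C\sum_j\tau_jR_j$. Since $\sum_{j\ge k}\tau_j\le2\tau_k$, the bounds (2.4) and (2.5) yield (2.3). ∎

COROLLARY 2.3. *Let $d\ge3$, let $\mu$ be a law on $[0,1]^d$, and let $\{X_k\}$ satisfy* (0.1) *or* (0.2).

(a) *If $\omega(0+)=0$, then $M_n/n\to0$ a.s.*

(b) *Suppose $\omega(\delta)=O(\delta^\alpha)$ with $0<\alpha\le1$, and put $q=1+\alpha/D$. Assume $E(X^*)^q<\infty$ if $d\ge4$, and $E(X^*)^q(\log\log(X^*+e^e))^{\alpha/2}<\infty$ if $d=3$. Then $M_n=S_n^++O(n^{1/q})$ a.s.*

PROOF. Use the standard gauge in (0.6).

For (a) take $\lambda=\varepsilon n$. The terms with $|X_k|\le A$ sum to $o(n)$. If $A$ is large, the strong law shows that the others eventually sum to at most $\varepsilon n$. So $\Lambda_n=o(n)$, and also $S_n=o(n)$.

For (b) take $\lambda=n^{1/q}$. The strong law gives $\sum_{k\le n}|X_k|^q\ell(X_k)^\alpha=O(n)$, so $\Lambda_n=O(n^{1/q})$.

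In both cases finish with Lemma 1.2 and (0.4). ∎

By compactness of $\mathcal H$, some graph has mass at least $\omega(0+)$. After mapping $R^d$ coordinatewise onto the open cube, part (a) is therefore Smythe's theorem for nonatomic $\mu$ and $d\ge3$.

## 3. Antichains and the lower bound

THEOREM 3.1. *Let $d\ge3$, and suppose $\mu$ dominates a positive multiple of Lebesgue measure on some cube. Then $\Lambda(x)\ge c\,\Psi(x)^{1/p}$ for all $x$, where $c>0$ depends only on $d$ and $\mu$.*

PROOF. Let $w=(t_1+\dots+t_d)/d$. Comparable points satisfy
$$|y-y'|_\infty\le d\,|w-w'|.\tag{3.1}$$
After a translation and dilation, $\mu\ge c_0\mu_0$, where $\mu_0$ is the law under which $(y,w)$ is uniform on $Y\times[-1,1]$. We can realize each $T_i$ as a $\mu_0$-point that is kept with probability $c_0$ and otherwise replaced. Jensen's inequality, conditionally on the $\mu_0$-points, gives $\Lambda_\mu\ge c_0\Lambda_{\mu_0}$. So assume $\mu=\mu_0$.

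We shall construct a set $\mathcal A$ of indices, depending on $\{T_i\}$, whose points are pairwise incomparable and which satisfies
$$E\sum_{i\in\mathcal A}|x_i|\ge c\,\Psi(x)^{1/p}.\tag{3.2}$$

To see that this suffices, note that the symmetry $t\mapsto-t$ gives $\Lambda(-x)=\Lambda(x)$. So with independent signs $\epsilon_i$ and an independent sample $\{T_i'\}$,
$$2\Lambda(x)\ge E\sup_U\sum\epsilon_ix_i\big(1_U(T_i)-1_U(T_i')\big).$$
Take the upper layer generated by the $T_i$ with $i\in\mathcal A$ and $\epsilon_ix_i>0$. Indices outside $\mathcal A$ contribute mean zero, and therefore
$$2\Lambda(x)\ge\tfrac12E\sum_{\mathcal A}|x_i|-E\Big|\sum_{\mathcal A}\epsilon_ix_i\Big|\ge c\,\Psi(x)^{1/p}-\|x\|_2.$$
The two layers $\emptyset$ and $\{w\ge0\}$, with Khintchine's inequality, give $\Lambda(x)\ge c\|x\|_2$. Together these bounds prove the theorem.

*Construction of $\mathcal A$.* Arrange that $|x_1|\ge\dots\ge|x_n|>0$. Let $\ell_i=\ell(x_i)$ for the gauge of $\sum\delta_{x_i}$. We use small constants $\eta,\varepsilon\in(0,1)$, chosen in that order. Define $\lambda$ by $\Psi(x)=\varepsilon\lambda^p$, and put
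$$r_i=(|x_i|/\lambda)^{1/D},\qquad H_i=\eta r_i\ell_i,\qquad\text{so that}\quad\sum H_ir_i^D=\eta\varepsilon.$$
Write $(y_i,w_i)$ for $T_i$. We shall *mark* index $i$ with probability $H_i$, and retain a marked index with conditional probability at least $1/2$. The retained indices then have expected weight at least $\lambda\eta\varepsilon/2$, which is (3.2).

For $d\ge4$, mark $i$ if $|w_i|\le H_i$. Retain it if

(i) no marked $j<i$ has $|y_i-y_j|_\infty\le r_j$.

This fails with probability at most $\sum_jH_jr_j^D\le\varepsilon$. For retained $i<j$ we have $|w_i-w_j|\le2\eta r_i<2\eta|y_i-y_j|_\infty$. By (3.1) the two points are incomparable if $\eta\le1/(2d)$.

For $d=3$ we bend the surface toward the marked points, one after another, in the spirit of Ajtai, Komlós and Tusnády (1984). Put $R_i=r_i\exp(\ell_i^2/4)$, and for $v\in R^2$ let
$$\varphi_i(v)=\min\{1,\;4\ell_i^{-2}\log_+(R_i/|v|)\}.$$
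Then
$$\varphi_i(0)=1,\qquad|\nabla\varphi_i|\le\frac4{\ell_i^2r_i},\qquad\int|\nabla\varphi_i|^2=\frac{8\pi}{\ell_i^2},\qquad\int\varphi_i^2\le\pi R_i^2.$$

The sum of $r_j^3$ over those $j$ with $x_j\in I_k$ is at most $\varepsilon\theta_k$. Hence $H_i\le C\varepsilon^{1/3}\le1/2$. For such $j$ we have $R_j^2=r_j^2(e/\theta_k)^{1/2}$. The function $\theta^{1/2}\log^{3/2}(e/\theta)$ is bounded, and the $r_j$ decrease geometrically from one class $I_k$ to the next. Therefore
$$\sum_{j\ge i}H_j^3R_j^2\le C\eta^3\varepsilon\,r_i^2.\tag{3.3}$$

Start with $F_0=0$. Let $b_i$ be $F_{i-1}(y_i)$ truncated to $[-\frac12,\frac12]$, and mark $i$ if $|w_i-b_i|\le H_i$. Put $\xi_i=w_i-b_i$ if $i$ is marked and $\xi_i=0$ otherwise, and set
$$F_i=F_{i-1}+\xi_i\varphi_i(\cdot-y_i).$$
Given $y_i$ and the earlier points, the mark and $\xi_i$ have a fixed joint law. So these pairs are independent of each other and of all the $y_j$. The marking probability is $H_i$, and $\xi_i$ is symmetric with $E\xi_i^2\le H_i^3$.

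Let $\mathcal M$ be the Hardy–Littlewood maximal operator on $R^2$. Retain a marked $i$ if it satisfies (i) and also

(ii) $|F_{i-1}(y_i)|\le\frac12$ and $|F_n(y_i)-F_i(y_i)|\le\eta r_i$;

(iii) $\mathcal M|\nabla F^{(i)}|(y_i)\le\eta$, where $F^{(i)}=F_n-\xi_i\varphi_i(\cdot-y_i)$.

These conditions are independent of the mark of $i$. Condition (i) fails with probability at most $\varepsilon$, as before. By (3.3) and Chebyshev's inequality, (ii) fails with probability at most $C\varepsilon$. The function $F^{(i)}$ is independent of $y_i$, and
$$E\int|\nabla F^{(i)}|^2\le8\pi\sum_jH_j^3/\ell_j^2=8\pi\eta^3\varepsilon.$$
Since $\mathcal M$ is bounded on $L^2$, (iii) also fails with probability at most $C\varepsilon$. So for small $\varepsilon$ the retention probability is at least $1/2$.

A retained $i$ has $w_i=F_i(y_i)$ and $\mathcal M|\nabla F_n|(y_i)\le5\eta$. Every Lipschitz function $F$ satisfies
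$$|F(y)-F(y')|\le C|y-y'|\big(\mathcal M|\nabla F|(y)+\mathcal M|\nabla F|(y')\big)$$
(see Hajłasz (1996)). So for retained $i<j$, using (ii) and then (i),
$$|w_i-w_j|\le|F_n(y_i)-F_n(y_j)|+2\eta r_i\le C\eta\,|y_i-y_j|_\infty.$$
For small $\eta$, (3.1) shows that the two points are incomparable. ∎

## 4. Subadditivity and the limit

THEOREM 4.1. *Let $d\ge3$ and let $f$ be as in Theorem* 1.1. *Then $0<J(f)<\infty$. If $x_1,x_2,\dots$ take finitely many values, with limiting frequencies given by a law $G$, then*
$$\Lambda(x_1,\dots,x_n)/n^{1/p}\to\gamma_d(G)J(f),$$
*where $\gamma_d(G)<\infty$ depends only on $d$ and $G$.*

The formula is an analogue for surfaces of the one that Deuschel and Zeitouni (1995) found for longest chains. Elvey Price and Park (2026) use a related tiling argument for the probability that a whole sample is an antichain.

PROOF. For admissible $h$, let
$$\nu=\Big(-\partial_1h,\dots,-\partial_Dh,\;1+\sum_a\partial_ah\Big)$$
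be the gradient in $t$ of $z-h(y)$. Its coordinates are nonnegative with sum one, so $\bar\nu=(\nu_1\cdots\nu_d)^{1/d}\le1/d$. On the graph of $h$ we have $\mathrm n\,dS=\nu\,dy$. Thus
$$J(f)=\sup_h\int_Y\kappa_h\,dy,\qquad\kappa_h(y)=f(y,h(y))^{1/p}\,\bar\nu(y).\tag{4.1}$$
This is finite. Let $h_0(y)=-(y_1+\dots+y_D)/d$, so that $z-h_0(y)=w$. A suitable translate of $h_0$ shows that $J(f)>0$.

*Step 1: Poisson sums.* For a bounded $\psi\ge0$ of bounded support, take a Poisson process of marked points $(t,x)$ with intensity $\psi(t)\,dt\,G(dx)$. Let $\tilde N(A)$ be the sum of the marks in $A$ minus its mean, and put
$$\Phi(\psi)=E\sup_U\tilde N(U).$$
All upper layers may be admitted here, since their boundaries are Lebesgue null. We use four properties, in which $C$ may depend on $G$.

(P1) $\Phi$ is nondecreasing and subadditive. It is additive over intensities carried by mutually incomparable sets.

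Monotonicity follows from Jensen's inequality, and subadditivity from superposition. For additivity, choose the trace of an upper layer on each set. The upper layer generated by the union of these traces has the same traces.

(P2) $\Phi$ is invariant under translations and positive diagonal linear maps, with $\psi$ transformed as a density. These maps preserve the order.

(P3) $\Phi(n1_B)\le C(n|B|)^{1/p}$ for every coordinate box $B$.

To see this, condition on the number of points and on their marks, and apply (1.2). The change of centering costs at most $C\min\{n|B|,(n|B|)^{1/2}\}$.

(P4) $\operatorname{Var}\sup_U\tilde N(U)\le C\int\psi$.

Adding one point changes the supremum by a bounded amount, so this is the Poisson Poincaré inequality (Last and Penrose (2017), Theorem 18.7).

Now take $\psi=nf$ and condition on the number of points with each mark. After reordering and padding with zeros, the weight vector differs from $(x_1,\dots,x_n)$ in a number of entries whose mean is $o(n)$. The change of centering costs $O(n^{1/2})$. By (1.2),
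$$\Lambda(x_1,\dots,x_n)-\Phi(nf)=o(n^{1/p}).$$
It therefore suffices to treat $\Phi(nf)$.

*Step 2: flat pieces.* Write $\Sigma(V,h,a)=\{t:y\in V,\ |z-h(y)|\le a\}$, and define
$$\gamma=\gamma_d(G)=d\,\sup_{L,a>0}\frac{\Phi(1_{\Sigma((0,L)^D,h_0,a)})}{(L+2da)^D}.\tag{4.2}$$
This is finite by (P3).

Let $h$ be affine and admissible, let $Q\subset R^D$ be a coordinate cube of side $l$, and let $b\ge0$. Put $u_n(\varepsilon)=n^{-1/p}\Phi(bn1_{\Sigma(Q,h,\varepsilon l)})$. We claim that
$$\lim_{\varepsilon\downarrow0}\limsup_nu_n(\varepsilon)\le\gamma\,b^{1/p}\,\bar\nu\,|Q|\le\inf_{\varepsilon>0}\liminf_nu_n(\varepsilon).\tag{4.3}$$
Allowing real $n$, we may take $b=l=1$ by (P2); the case $b=0$ is trivial.

If some $\nu_a=0$, the slab is covered by $C\varepsilon^{2-d}$ boxes with side $C$ in direction $a$ and side $C\varepsilon$ in the other directions. By (P3),
$$u_n(\varepsilon)\le C\varepsilon^{2-d+D^2/d}=C\varepsilon^{1/d},$$
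and (4.3) follows.

Otherwise apply the volume-preserving map $t_a\mapsto\nu_at_a/\bar\nu$. After a translation it turns $z-h(y)$ into $d\bar\nu w$. It carries the graph of $h$ over $Q$ to the graph of $h_0$ over a parallelepiped $\Pi$, and comparing the volumes of the slabs gives $|\Pi|=d\bar\nu$.

The image slab lies in $\Sigma(\Pi^+,h_0,C\varepsilon)$, where $\Pi^+$ is the $C\varepsilon$-neighborhood of $\Pi$ and $C$ depends on $\nu$. As $\varepsilon\downarrow0$, we can cover $\Pi^+$ by $(|\Pi|+o(1))\varepsilon^{-D/2}$ cubes of side $\varepsilon^{1/2}$. Dilating by $n^{1/d}$ and using (4.2), each contributes at most $(\gamma/d)\,n^{1/p}(\varepsilon^{1/2}+C\varepsilon)^D$. This proves the left inequality of (4.3).

For the right inequality, fix $L,a$ and a closed parallelepiped $\Pi^-$ inside the interior of $\Pi$. For large $n$ the dilated slab contains
$$(|\Pi^-|+o(1))\,n^{1/p}/(L+2da)^D$$
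translates, along the plane $w=0$, of the slab in (4.2), whose open bases are separated by gaps $2da$. By (3.1) they are mutually incomparable. Use additivity, let $\Pi^-$ increase to $\Pi$, and take the supremum over $L$ and $a$.

*Step 3: the upper bound.* Fix $h\in\mathcal H$ and $\eta>0$. Almost every $y\in Y$ is a point of differentiability of $h$ and a Lebesgue point of $\kappa_h$. At such a point, use (4.3) to choose a small $\varepsilon$ for the tangent function.

If $Q$ is a small cube of side $l$ centered at $y$, then $\Sigma(Q,h,\varepsilon l/2)$ lies in the tangent slab of half-width $\varepsilon l$. Since $f$ is upper semicontinuous on $R^d$, all sufficiently small such $Q$ satisfy
$$\limsup_nn^{-1/p}\Phi(nf1_{\Sigma(Q,h,\varepsilon l/2)})\le\gamma\int_Q\kappa_h+\eta|Q|.$$

By Vitali's theorem, finitely many disjoint cubes of this kind cover $Y$ up to measure $\eta$. For small $\delta$ the remainder is covered by at most $2\eta\delta^{-D}$ cubes of side $\delta$. By (P3), the part of $\Sigma(Y,h,\delta)$ over each of these contributes at most $Cn^{1/p}\delta^D$. So there is $\delta(h)>0$ with
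$$\limsup_nn^{-1/p}\Phi(nf1_{\Sigma(Y,h,\delta(h))})\le\gamma J(f)+C\eta,\tag{4.4}$$
where $C$ does not depend on $h$ or $\eta$.

By compactness, finitely many open uniform balls, with centers $h_i$ and radii $\delta(h_i)$, cover $\mathcal H$. Put $\Sigma_i=\Sigma(Y,h_i,\delta(h_i))$. For the intensity $nf$,
$$\sup_U\tilde N(U)\le\max_i\Big[\sup_U\tilde N(U\cap\Sigma_i)+\tilde N\{z>h_i(y)+\delta(h_i)\}\Big].$$
The last term has mean zero, and by (P4) each bracket has variance $O(n)$. So the mean of the maximum exceeds the largest mean by $O(n^{1/2})$, which is $o(n^{1/p})$ because $d\ge3$. By (4.4),
$$\limsup n^{-1/p}\Phi(nf)\le\gamma J(f).$$

*Step 4: the lower bound.* Redefine $f$ to be zero on the faces of the cube, which makes it lower semicontinuous. This does not change (4.1). Indeed, for almost every $y$ at which the graph of $h$ meets a face, $\nu$ is a coordinate vector and $\bar\nu=0$.

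Fix an admissible $h$ and $\eta\in(0,1)$, and put $h_\eta=(1-\eta)h+\eta h_0$. Since $z-h(y)$ is nondecreasing in $t$, (3.1) shows that comparable points satisfy
$$\frac\eta d\,|y-y'|_\infty\le|z-h_\eta(y)|+|z'-h_\eta(y')|.\tag{4.5}$$

Let $\varepsilon=\eta^2/(8d)$. By Vitali's theorem there are finitely many disjoint cubes $Q_i\subset Y$, with centers $y_i$ and sides $l_i$, that cover $Y$ up to measure $\eta$ and have two properties. First, $h_\eta$ is within $\varepsilon l_i$ on $Q_i$ of its tangent function $g_i$ at $y_i$. Second,
$$b_i^{1/p}\,\bar\nu(y_i)\,|Q_i|\ge\int_{Q_i}\kappa_{h_\eta}-\eta|Q_i|,$$
where $\nu$ belongs to $h_\eta$ and $b_i$ is the infimum of $f$ on $\Sigma(Q_i,g_i,\varepsilon l_i)$.

Shrink $Q_i$ about its center by the factor $1-\eta$, obtaining $Q_i'$. Points of two different slabs $\Sigma(Q_i',g_i,\varepsilon l_i)$ and $\Sigma(Q_j',g_j,\varepsilon l_j)$ have $|y-y'|_\infty\ge\eta(l_i+l_j)/2$. For them the right side of (4.5) is at most $2\varepsilon(l_i+l_j)$, so (4.5) fails. The slabs are therefore mutually incomparable. By (P1) and (4.3),
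$$\liminf_nn^{-1/p}\Phi(nf)\ge\gamma(1-\eta)^D\Big(\int_Y\kappa_{h_\eta}-C\eta\Big).$$
Let $\eta\downarrow0$, apply Fatou's lemma, and take the supremum over $h$. ∎

For uniform points $J$ can be evaluated by the Gaussian change of coordinates of Elvey Price and Park (2026). Under a smooth increasing change of each coordinate, $\mathrm n_a\,dS$ is multiplied by the product of the derivatives in the other coordinates. The geometric mean of these factors cancels the change in $f^{1/p}$, so the integral in (0.5) is invariant.

We may therefore replace the uniform density by the standard normal density on $R^d$. For each $y$, both factors of $\kappa_h(y)$ are then maximized by $h=h_0$. Integrating over the plane $w=0$ gives
$$J(1)=d^{-1/2}\Big(\frac d{d-1}\Big)^{(d-1)/2}.$$
Applying the marginal distribution functions a.s. preserves the order relations in the sample. So the conclusion of Theorem 1.1(a) for $M_n$ holds with this value of $J$ whenever the coordinates of $T_1$ are independent and nonatomic.

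The other factor, $\gamma_d(G)$, is determined by (4.2) and approximation, and is known up to constants by Theorem 1.1. We have not computed it exactly, even for random signs.

## REFERENCES

[1] Ajtai, M., Komlós, J., and Tusnády, G. (1984). On optimal matchings. *Combinatorica* **4** 259–264.

[2] Baslingker, J., Spivak, D., and Virág, B. (2026). Sharp integral condition for linear growth of greedy lattice animals. arXiv:2611.24341.

[3] Deuschel, J.-D., and Zeitouni, O. (1995). Limiting curves for i.i.d. records. *Ann. Probability* **23** 852–878.

[4] Dudley, R. M. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Z. Wahrsch. Verw. Gebiete* **61** 355–368.

[5] Elvey Price, A., and Park, M. (2026). The limit shape of uniform random antichains in $[0,1]^d$. arXiv:2611.30371.

[6] Ganguly, S., Ginsburg, V., and Nam, K. (2024). Last passage percolation in hierarchical environments. arXiv:2411.08018.

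[7] Gilbarg, D., and Trudinger, N. S. (1983). *Elliptic Partial Differential Equations of Second Order* (Second Ed.). Springer, Berlin.

[8] Hajłasz, P. (1996). Sobolev spaces on an arbitrary metric space. *Potential Anal.* **5** 403–415.

[9] Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49** 2642–2671.

[10] Han, Q., and Wellner, J. A. (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.* **47** 2286–2319.

[11] Last, G., and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge Univ. Press.

[12] Leighton, T., and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9** 161–187.

[13] Liang, T., and Recht, B. (2021). Interpolating classifiers make few mistakes. arXiv:2101.11815.

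[14] Littlestone, N., and Warmuth, M. (1986). Relating data compression and learnability. Technical report, Univ. California, Santa Cruz.

[15] Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Proc. Symp. Math. Theory of Automata* **12** 615–622.

[16] Smythe, R. T. (1980). Maxima of partial sums and a monotone regression estimator. *Ann. Probability* **8** 630–635.

[17] Wright, F. T. (1981). The empirical discrepancy over lower layers and a related law of large numbers. *Ann. Probability* **9** 323–329.
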